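\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}

\begin{document}

\title{A Symmetry Approach to Optimal Dubins Paths on a Sphere: Turning Radius up to $\sqrt3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the classification, due to Kumar, Darbha, Manyam and Casbeer, of the shortest paths of a Dubins vehicle on the unit sphere with minimum turning radius $r\le\frac{\sqrt3}{2}$. Pontryagin's Maximum Principle is the only result quoted; the cases $r\le\frac12$ and $r=\frac1{\sqrt2}$, which the original proof takes from earlier papers, are proved as well. Two symmetries of the problem replace the second-order expansions and the entrywise verification of matrix identities. The same argument shows that a path of five turns is never optimal for $r\le\frac{\sqrt3}{2}$, as those authors had conjectured from numerical evidence.
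\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ vehicle} that moves forward at constant speed and cannot turn arbitrarily tightly is a standard model for a fixed-wing aircraft. Planning its motion calls for a short list of path types that contains the shortest path between any two configurations. In the plane, Dubins \cite{Dubins} showed that three segments suffice, each a tightest turn or a straight line. Proofs based on Pontryagin's Maximum Principle (PMP) followed in \cite{ST,BCL}. On a sphere the list depends on the turning radius, and the known proofs are considerably longer.

\subsection{Planning on a sphere}

Write $G$ for an arc of a great circle, and $C=L$ or $R$ for a left or right turn of minimum radius $r$. A subscript gives the angle of a turn. Monroy-P\'erez \cite{Monroy} showed that the planar list remains valid for $r=\frac1{\sqrt2}$. Darbha et al.\ \cite{Darbha} showed the same for normal extremals when $r\le\frac12$, by a second-order perturbation of a matrix equation. Closed-form solutions for the latter range are given in \cite{Li}.

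Kumar et al.\ \cite{Kumar} extended the classification to $r\le\frac{\sqrt3}{2}$. Their proof uses the results of \cite{Monroy,Darbha}, two further second-order expansions, and two replacement paths whose endpoints are checked through ten trigonometric identities. Their list retains a five-turn path. They never found it to be optimal in simulations, and left its exclusion open.

\subsection{Rotations about two axes}

The problem is closely related to writing a rotation as a time-optimal product of rotations about two fixed axes. Billig \cite{Billig} studied such products in $SU(2)$ using quaternions. Aiello et al.\ \cite{Aiello} continued this work. In the present notation, they exclude four or more turns for $r<\frac12$ by a second-derivative test. They also treat $r=\frac1{\sqrt2}$, and they restrict the parameters of longer optimal sequences by comparing alternative decompositions. These results overlap with Section~\ref{sec:normal}, and we claim no priority over them for any individual exclusion. Boscain and Chitour \cite{BC} bounded the number of switchings for an acute angle between the axes by projecting to the projective plane.

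\subsection{Proposed approach}

Our proof rests on the two ways of reading a path backwards, with or without exchanging left and right. The contributions are as follows.
\begin{itemize}
\item We reduce the shortening of a symmetric path to the steering of one unit vector along half of it. Both abnormal exclusions then follow from one comparison of integrands.
\item We exclude four turns for $r\le\frac12$ by reversing a subpath found with the intermediate value theorem. No lengths need to be estimated.
\item We exclude five turns for all $r\le\frac{\sqrt3}{2}$ with one further computation of a vector. This replaces both the five-turn and the six-turn lemma of \cite{Kumar}.
\end{itemize}
The outcome is Table~\ref{tab}. It is Table~I of \cite{Kumar}, with $v=\pi+\beta$, except that the type $CC_vC_vC_vC$ has been removed from the last row.

\begin{table}[htb]
\centering
\caption{Candidate optimal paths, where $\pi<v<2\pi$}
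\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}
\hline
\multicolumn{2}{|c|}{In every row: $C,\ G,\ CG,\ GC,\ CC,\ CGC,\ CC_vC$}\\ \hline
\textbf{Turning radius} & \textbf{Additional types}\\ \hline
$0<r\le\frac12$ & none\\ \hline
$\frac12<r<\frac1{\sqrt2}$ & $CC_vC_vC$\\ \hline
$r=\frac1{\sqrt2}$ & none\\ \hline
$\frac1{\sqrt2}<r\le\frac{\sqrt3}{2}$ & $CC_\pi C,\ CC_vC_vC$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Lemma~\ref{lem:structure} is the usual consequence of PMP \cite{Monroy,Darbha,Kumar}, reproved here for completeness. Passing from rotations to their action on a line is in the spirit of \cite{BC}. Comparing times by a line integral is the classical clock-form method \cite{BP}. Disproving optimality with a symmetric competitor of equal length is the Maxwell-point method; see, e.g., \cite{Sachkov}. More specific debts are noted where they occur.

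\emph{Paper Organization:} Section~\ref{sec:form} sets up the model. Section~\ref{sec:char} derives the structure of optimal paths and the symmetries. Sections~\ref{sec:abnormal} and~\ref{sec:normal} treat the abnormal and normal cases and end with the main theorem. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation and Hamiltonian}\label{sec:form}

Fix $U>0$, and put $r=1/\sqrt{1+U^2}$ and $h=\sqrt{1-r^2}=Ur$. A configuration is a matrix $g=[\mathbf X\ \mathbf T\ \mathbf N]\in SO(3)$, whose columns are the position, the heading, and their cross product. A \emph{path} $P$ of length $\ell>0$ is given by a measurable geodesic curvature $u:[0,\ell]\to[-U,U]$ through
\begin{equation}\label{eq:model}
g'=g\,\widehat{\omega(u)},\qquad \omega(u)=(u,0,1),
\end{equation}
where $\widehat\omega\,\xi=\omega\times\xi$. This is the model of \cite{Darbha,Kumar}.

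The \emph{net rotation} $[P]=g(0)^{-1}g(\ell)$ depends only on $u$, and $[P_1P_2]=[P_1][P_2]$ for a concatenation. A path is \emph{optimal} if no shorter path, including the empty one, has the same net rotation. Subpaths of optimal paths are optimal.

The controls $u=U,-U,0$ give the arcs $L,R,G$. The turn $C_\phi$ has length $r\phi$, and $[C_\phi]$ is the rotation by $\phi$ about the unit vector $a_C$, where
\[
a_L=(h,0,r),\qquad a_R=(-h,0,r).
\]

The coordinates $\xi=(x,y,z)$ of a fixed vector in the moving frame satisfy $\xi'=\xi\times\omega(u)$, that is,
\begin{equation}\label{eq:xi}
x'=y,\qquad y'=-x+uz,\qquad z'=-uy.
\end{equation}
Thus $|\xi|$ is constant. We say that $P$ \emph{carries} $\xi(0)$ to $\xi(\ell)=[P]^{-1}\xi(0)$.

To solve \eqref{eq:xi} on a turn, let $e_1,e_2,e_3$ be the standard basis and put
\[
d_L=(r,0,-h),\qquad d_R=(r,0,h).
\]
Then $a_C,e_2,d_C$ is an orthonormal basis, and
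\[
k:=\langle a_L,a_R\rangle=\langle d_L,d_R\rangle=2r^2-1.
\]
Along a turn $C$, the component $\langle\xi,a_C\rangle$ is constant. The other two components, $y$ and $w=\langle\xi,d_C\rangle$, rotate with the angle $\phi$ of the turn:
\begin{equation}\label{eq:turn}
\begin{split}
y&=y_0\cos\phi-w_0\sin\phi,\\
w&=y_0\sin\phi+w_0\cos\phi.
\end{split}
\end{equation}

The Hamiltonian of \eqref{eq:model} is $\langle\xi,\omega(u)\rangle=z+ux$, and its adjoint equation is again \eqref{eq:xi}. PMP for a left-invariant time-optimal problem \cite[Chs.~12 and~18]{AS} therefore reads as follows. \emph{Along an optimal path there are a nonzero solution $\xi$ of \eqref{eq:xi} and a constant $\lambda\ge0$ such that}
\begin{equation}\label{eq:pmp}
ux=U|x|\ \text{ a.e.},\qquad z+U|x|\equiv\lambda.
\end{equation}
After scaling $\xi$, either $\lambda=0$ (Case~1, abnormal) or $\lambda=1$ (Case~2, normal).

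\section{Characterization of Optimal Paths}\label{sec:char}

\begin{lemma}\label{lem:structure}
An optimal path is of type $C$, $G$, $CG$, $GC$, $CC$ or $CGC$, or it is a finite alternating sequence of left and right turns whose interior turns all have the same angle $v$. In the latter case, $v=\pi$ if $\lambda=0$, and $\pi<v<2\pi$ if $\lambda=1$.
\end{lemma}

\begin{proof}
Where $x\ne0$, equations \eqref{eq:xi} and \eqref{eq:pmp} give $u=U\sgn x$ and $|x|''=\lambda U-|x|/r^2$. If $x$ never vanishes, the path is a single turn.

Otherwise, at every zero of $x$ we have $z=\lambda$, so $|x'|$ takes the same value $\kappa=\sqrt{|\xi|^2-\lambda^2}$ at all zeros. On an interval where $x\ne0$ that starts at a zero $s_0$, it follows that
\begin{equation}\label{eq:switch}
|x(s_0+r\phi)|=2r\sin\tfrac\phi2\left(\lambda h\sin\tfrac\phi2+\kappa\cos\tfrac\phi2\right).
\end{equation}

If $\kappa>0$, the zeros of the $C^1$ function $x$ are simple. Hence they are finite in number, and $x$ changes sign at each interior zero. By \eqref{eq:switch}, consecutive zeros are separated by the angle $v\in(0,2\pi)$ with $\cot\frac v2=-\lambda h/\kappa$. This is the second alternative.

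If $\kappa=0$, then $\lambda=|\xi|=1$. By \eqref{eq:switch}, a gap in the zero set of $x$ would be a full circle $C_{2\pi}$, which could be deleted from the path. So the zero set is a point or an interval. On it $y=0$ and $z=1$, whence $u=y'=0$ a.e. There is at most one turn before it and one after it, which is the first alternative.
\end{proof}

It remains to bound the number of turns. Let $Q_i$ be the rotation by $\pi$ about $e_i$. Then $Q_i\widehat\omega Q_i=\widehat{Q_i\omega}$, and
\begin{gather*}
Q_1\omega(u)=-\omega(-u),\qquad Q_2\omega(u)=-\omega(u),\\
Q_3\omega(u)=\omega(-u).
\end{gather*}
So $g(s)Q_3$ solves \eqref{eq:model} with control $-u$. Hence \emph{exchanging $L$ and $R$ preserves optimality}, and each exclusion below also applies to the mirror image.

Likewise, $g(\ell-s)Q_1$ and $g(\ell-s)Q_2$ solve \eqref{eq:model} with controls $-u(\ell-s)$ and $u(\ell-s)$. Call these paths $P^{(1)}$ and $P^{(2)}$. Both list the arcs of $P$ in reverse order, and $P^{(1)}$ also exchanges $L$ and $R$. They have the same length as $P$, and
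\begin{equation}\label{eq:rev}
[P^{(i)}]=Q_i[P]^{-1}Q_i,\qquad i=1,2.
\end{equation}

\begin{lemma}\label{lem:sym}
(a) Let $i\in\{1,2\}$. If $P$ carries $e_i$ to $t$, and a shorter path carries $e_i$ to $t$ or $-t$, then $P^{(i)}P$ is not optimal.

(b) If $[P]$ is a rotation about an axis perpendicular to $e_1$, then $[P^{(1)}]=[P]$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:rev}, $[P^{(i)}P]=Q_i\cdot\big([P]^{-1}Q_i[P]\big)$. The second factor is the rotation by $\pi$ about $t$, which depends only on $\pm t$. So $P$ may be replaced by the shorter path in both halves.

(b) $Q_1$ reverses the axis of $[P]$, so $Q_1[P]^{-1}Q_1=[P]$.
\end{proof}

\section{Candidate Optimal Paths for Case 1: $\lambda=0$}\label{sec:abnormal}

Here the interior turns have angle $\pi$. We exclude the same two subpaths as \cite{Kumar}, but by a single argument.

\begin{lemma}\label{lem:abnormal}
Let $0<\delta<\pi$. Then
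\begin{enumerate}
\item[(i)] $L_\delta R_\pi L_\delta$ is not optimal for $r\le\frac1{\sqrt2}$;
\item[(ii)] $R_\delta L_\pi R_\pi L_\delta$ is not optimal for $r\le\frac{\sqrt3}2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Path (i) is $P^{(2)}P$ with $P=R_{\pi/2}L_\delta$, and path (ii) is $P^{(1)}P$ with $P=R_\pi L_\delta$. Follow the solution $\xi$ of \eqref{eq:xi} along $P$, starting from $e_2$ in (i) and from $-e_1$ in (ii). By Lemma~\ref{lem:sym}(a) and linearity, it suffices to reach the same final vector by a shorter path.

Let $m$ be the value of $\xi$ where the two turns meet. Equation \eqref{eq:turn} gives
\[
\begin{array}{c|c|c|c}
 & y\text{ on the }R\text{ arc} & m & \eta:=-\langle m,d_L\rangle\\ \hline
\text{(i)} & \cos\phi & d_R & 1-2r^2\\
\text{(ii)} & r\sin\phi & 2r\,d_R-e_1 & r(3-4r^2)
\end{array}
\]
and $y=\eta\sin\phi$ on the $L$ arc. In both cases the hypothesis on $r$ says exactly that $\eta\ge0$. If $\eta=0$, then $\xi$ is constant on the $L$ arc, and we delete that arc.

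Suppose that $\eta>0$, so that $y>0$ in the interior of both arcs. By \eqref{eq:xi}, $x$ increases strictly along $P$, while $z$ increases strictly on the $R$ arc and decreases strictly on the $L$ arc. The peak value of $z$ is $h$ in (i) and $2rh$ in (ii), which is positive.

Choose $z_0>0$ slightly below the peak. It is attained at interior points $\xi_1,\xi_2$ of the two arcs, with first coordinates $x_1<x_2$. Since $x'=y$ and $|\xi|=1$, the part of $P$ between these points has length
\[
\int_{x_1}^{x_2}\frac{dx}{\sqrt{1-x^2-z(x)^2}}
>\int_{x_1}^{x_2}\frac{dx}{\sqrt{1-x^2-z_0^2}}.
\]
Both points lie on the half circle $z=z_0$, $y>0$ of the unit sphere. The control $u=0$ moves $\xi$ along this half circle with $x'=y$. So a $G$ arc carries $\xi_1$ to $\xi_2$, and its length is the integral on the right. Substituting this arc shortens $P$.
\end{proof}

\section{Candidate Optimal Paths for Case 2: $\lambda=1$}\label{sec:normal}

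Throughout this section $\pi<v<2\pi$. We use the half-angle abbreviations $s_\phi=\sin\frac\phi2$ and $c_\phi=\cos\frac\phi2$, so that $0<s_v<1$ and $c_v<0$. The analysis is governed by the number
\begin{equation}\label{eq:mu}
\mu:=4r^2s_v^2=2(1+k)s_v^2.
\end{equation}
Note that $\mu<1$ if $r\le\frac12$, and $\mu<3$ if $r\le\frac{\sqrt3}2$.

\subsection{Case 2.1: $\mu<1$}

The following subpath is the one perturbed in \cite{Darbha}. We rearrange it into a path of equal length that violates Lemma~\ref{lem:structure}.

\begin{lemma}\label{lem:four}
If $\mu<1$ and $0<\alpha<v$, then $L_\alpha R_vL_v$ is not optimal.
\end{lemma}

\begin{proof}
Identify vectors with pure quaternions. The rotation $[L_\alpha R_vL_\gamma]$ is represented by
\[
(c_\alpha+s_\alpha a_L)(c_v+s_va_R)(c_\gamma+s_\gamma a_L).
\]
A product of two of the axes lies in the span of $1$ and $e_2$. Also $a_La_R+a_Ra_L=-2k$, so $a_La_Ra_L=a_R-2ka_L$ (as in \cite{Billig}). The $e_1$-component of the quaternion is therefore $hF(\gamma)$, where
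\[
F(\gamma)=c_v(s_\alpha c_\gamma+c_\alpha s_\gamma)-s_v\big(c_\alpha c_\gamma+(1+2k)s_\alpha s_\gamma\big).
\]
Now
\[
F(0)=\sin\tfrac{\alpha-v}2<0,\qquad F(v)=(1-\mu)s_\alpha>0,
\]
so $F(\gamma)=0$ for some $\gamma\in(0,v)$. For this $\gamma$, Lemma~\ref{lem:sym}(b) gives $[L_\alpha R_vL_\gamma]=[R_\gamma L_vR_\alpha]$. Hence
\[
L_\alpha R_vL_v\quad\text{and}\quad R_\gamma L_vR_\alpha L_{v-\gamma}
\]
have the same net rotation and the same length. The second path has four turns of positive length, and its interior angles $v$ and $\alpha$ differ. By Lemma~\ref{lem:structure} it is not optimal, so neither is the first.
\end{proof}

\subsection{Case 2.2: $1\le\mu\le3$}

Here we replace a symmetric $LRL$ path by a symmetric $RLR$ path. Exchanges of this form, with small outer turns, are used in \cite{Billig,Aiello}. Lemma~\ref{lem:sym} lets us handle large turns.

\begin{lemma}\label{lem:five}
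If $1\le\mu\le3$, then $L_vR_vL_v$ is not optimal.
\end{lemma}

\begin{proof}
The path is $P^{(2)}P$ with $P=R_{v/2}L_v$, and the total angle of $P$ exceeds $\frac{3\pi}2$. Let $P$ carry $e_2$ to $t$. By Lemma~\ref{lem:sym}(a), it suffices to carry $e_2$ to $\pm t$ by turns of total angle at most $\frac{3\pi}2$.

The first turn of $P$ carries $e_2$ to $c_ve_2+s_vd_R$. For the second, apply \eqref{eq:turn} with $(y_0,w_0)=(c_v,ks_v)$ and use \eqref{eq:mu}:
\begin{align*}
y&=c_v(1-2s_v^2)-2ks_v^2c_v=(1-\mu)c_v,\\
w-w_0&=2s_vc_v^2-2ks_v^3=(2-\mu)s_v.
\end{align*}
Thus
\begin{equation}\label{eq:t}
t=(1-\mu)c_v\,e_2+(2-\mu)s_v\,d_L+s_v\,d_R.
\end{equation}
Since $|2-\mu|\le1$, we can write $(2-\mu)s_v=\sin\theta$ with $|\theta|<\frac\pi2$. Put
\[
n=\cos\theta\,e_2+\sin\theta\,d_L.
\]

By \eqref{eq:t}, $t-n$ is $s_vd_R$ plus a multiple of $e_2$. So the unit vectors $n$ and $t$ lie on one circle about the axis $a_R$. Parametrize this circle by
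\[
\big(y,\langle\xi,d_R\rangle\big)=\rho\,(\cos\psi,\sin\psi),\qquad 0<\rho\le1.
\]
By \eqref{eq:turn}, a right turn adds its angle to $\psi$.

Both $n$ and $t$ have $y\ge0$, the latter because $\mu\ge1$ and $c_v<0$. So their parameters $\psi_n,\psi_t$ can be taken in $[-\frac\pi2,\frac\pi2]$. We have $\psi_n<\psi_t$, because $\langle t-n,d_R\rangle=s_v>0$. We also have $|\psi_n|\le|\theta|$, because $\cos\theta=\rho\cos\psi_n\le\cos\psi_n$. Hence $R_\sigma$ carries $n$ to $t$, where
\[
0<\sigma:=\psi_t-\psi_n\le\tfrac\pi2+|\theta|.
\]

If $\theta\ge0$, then $L_\theta R_\sigma$ carries $e_2$ through $n$ to $t$, with total angle at most $\frac\pi2+2\theta<\frac{3\pi}2$. If $\theta<0$, then $L_{\pi-|\theta|}R_\sigma$ carries $e_2$ through $-n$ to $-t$, with total angle at most $\frac{3\pi}2$.
\end{proof}

\subsection{The radius $r=\frac1{\sqrt2}$ and the main result}

The last exclusion is due to \cite{Monroy}. The identity behind the proof below also appears in \cite[Example~2.14]{Billig}.

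\begin{lemma}\label{lem:perp}
If $r=\frac1{\sqrt2}$, then $R_vL_\pi$ is not optimal.
\end{lemma}

\begin{proof}
Here $k=0$, so $[L_\pi]$ reverses $a_R$. Hence $[R_vL_\pi]=[L_\pi R_{2\pi-v}]$, and $2\pi-v<v$.
\end{proof}

\begin{theorem}
For $0<r\le\frac{\sqrt3}2$, every optimal path of a Dubins vehicle on the unit sphere is of a type listed for that radius in Table~\ref{tab}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure}, we need only consider an optimal path of $N\ge3$ alternating turns with a common interior angle in $[\pi,2\pi)$. None of the paths excluded above, nor their mirror images, can be a subpath of it.

Suppose that the interior angle is $\pi$. Lemma~\ref{lem:abnormal}, with $\delta$ small, gives $r>\frac1{\sqrt2}$ by (i) and $N=3$ by (ii). The type is $CC_\pi C$.

Suppose that the interior angle is $v>\pi$, and recall that $\mu<3$. If $\mu<1$, which always holds for $r\le\frac12$, then $N=3$ by Lemma~\ref{lem:four}. If $\mu\ge1$, then Lemma~\ref{lem:five} forbids three interior turns, so $N\le4$. Finally, for $r=\frac1{\sqrt2}$, Lemma~\ref{lem:perp} forbids two interior turns, so $N=3$. The type is therefore $CC_vC$, or $CC_vC_vC$ with $r>\frac12$ and $r\ne\frac1{\sqrt2}$.
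\end{proof}

\section{Path Construction and Examples}\label{sec:ex}

The competitors of Section~\ref{sec:normal} can be written down explicitly. The two instances below are illustrations and play no part in the proof.

For Lemma~\ref{lem:four}, take $r=\frac12$, $v=\frac{3\pi}2$ and $\alpha=\frac\pi2$. The equation $F(\gamma)=0$ becomes $\tan\frac\alpha2+\tan\frac\gamma2=\tan\frac v2$. Its solution is $\gamma=2\pi-2\arctan2\approx233^\circ$, which lies in $(0,v)$.

For Lemma~\ref{lem:five}, take $r=\sqrt{2/3}$ and $v=\frac{4\pi}3$. Then $\mu=2$, $\theta=0$ and $\sigma=\frac\pi3$. So the three interior turns $L_vR_vL_v$ of a five-turn candidate can be replaced by the single turn $R_{2\pi/3}$.

\section{Conclusion}\label{sec:concl}

The classification of optimal spherical Dubins paths for $r\le\frac{\sqrt3}2$ follows from PMP and two reversal symmetries, and no optimal path in this range has more than four segments. The proof also shows where the thresholds come from. For abnormal paths, $\frac1{\sqrt2}$ and $\frac{\sqrt3}2$ are the radii at which $\eta$ changes sign. For normal paths, $\frac12$ and $\frac{\sqrt3}2$ are the radii beyond which $\mu$ can reach $1$ and $3$, and $\frac1{\sqrt2}$ is the radius at which the two axes are perpendicular. No classification is claimed here for $r>\frac{\sqrt3}2$.

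\end{document}
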